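# Dominance Resistance at the Weak Pareto Boundary: Exact Asymptotics for Arbitrary Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solution near a weak Pareto boundary (WPB) is hard to dominate, even when it is far from the Pareto front. Zheng, Deng, and Wang concluded that the volume dominating a vector at distance $\Delta$ from a WPB of category $\nu$ is $\Theta(\Delta^\nu)$, provided that the front is properly Pareto-optimal. This paper determines the exact limit of this volume divided by $\Delta^\nu$, at almost every boundary point of every compact objective region. The limit is finite precisely when $\nu$ components of the normal are positive, which holds almost everywhere for convex problems and for analytic objectives on a box. The formula extends to nonuniform sampling and to cone dominance. At individual points, we identify the trade-off condition that governs the rate. It is not proper Pareto optimality, under which every exponent in $[1,\nu]$ can occur on a set of positive area. Finally, the number of non-dominated vectors that a uniform sample of size $N$ places along a WPB of category $\nu\ge2$ obeys a law of large numbers at scale $N^{1-1/\nu}$, with an explicit constant.

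**Index Terms**—Multi-objective optimization, weak Pareto boundary, dominance resistance, hypervolume, non-dominated points.

## I. Introduction

Multi-objective evolutionary algorithms (MOEAs) often discard a solution only after finding one that dominates it. This mechanism works poorly on dominance-resistant solutions (DRSs) [2], which are nearly optimal in some objectives and very poor in the rest. Such solutions accumulate along the weak Pareto boundary (WPB), also known as the hardly dominated boundary [3].

Zheng, Deng, and Wang [1] classified WPBs by the number $\nu$ of objectives that cannot be improved at no cost. They defined the degree of dominance resistance (DDR) of a vector as the reciprocal of the probability that a sample dominates it. Their main theoretical result is that this probability is $\Theta(\Delta^\nu)$ at distance $\Delta$ from the WPB. It rests on three assumptions: sampling is uniform, the dominating region has no infeasible holes, and the front is properly Pareto-optimal [4]. Leading coefficients are estimated by regression in examples. We know of no sharper result for WPBs.

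Related probabilistic work counts non-dominated samples in planar regions [5], [6], in polytopes [7], and near smooth fronts [8], [9]. The closest to ours is that of Hsiao *et al.* [8], who also credit a manuscript of Baryshnikov and Yukich. They approximate the dominating region by a small simplex, assuming that all components of the normal are bounded away from zero. Near a WPB, some components vanish and the region does not shrink to a point. We use the simplex approximation in $\nu$ coordinates only, and show that monotonicity alone supplies the regularity it needs.

The contributions are the following.

- The leading term of the DDR is determined without any of the three assumptions (Section III-B). For every compact objective region and almost every point $z$ of category $\nu$, the dominating volume satisfies
$$
\lim_{\Delta\downarrow0}\frac{\mathcal H(z+\Delta v)}{\Delta^\nu}=\frac{\mu(F(z))\,(n\cdot v)^\nu}{\nu!\,\prod_{i\in I}n_i}\in(0,\infty]\qquad(n\cdot v>0).\tag{1}
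$$
Densities that vanish or blow up at the boundary are covered, as is cone dominance. A bound with optimal exponent is proved for arbitrary sampling distributions.
- A trade-off criterion for the rate $\Theta(\Delta^\nu)$ is given at individual points. For convex problems, the limit is found at every point (Section III-C).
- Test problems are constructed on which the conclusion of [1] fails under its own assumptions. They realize every exponent that is possible on a set of positive area (Section IV).
- A law of large numbers is proved for the number of DRSs in a random population (Section V).

Section II fixes the definitions, and Section VI concludes. Table I collects the symbols.

**Table I. Notation.**

| Symbol | Description |
|---|---|
| $Z,\ U,\ \Sigma$ | Feasible objective region, $Z+\mathbb R^m_+$, and the boundary of $U$ |
| $d,\ n$ | Depth in $U$ and its gradient (the inward normal) |
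| $I,\ J,\ \nu$ | Objectives that cannot and can be improved at no cost, and the size of $I$ |
| $W_I,\ F(z)$ | Boundary points of type $I$, and the fiber below $z$ |
| $D(r),\ \mathcal H(r),\ P(r)$ | Region below $r$, its volume, and the probability of dominating $r$ |
| $\mu,\ \sigma$ | Lebesgue measure in the relevant dimension, and a measure on $\Sigma$ |

## II. Preliminaries

### A. Basic Concepts

We minimize $m\ge2$ objectives. The feasible objective region $Z\subset\mathbb R^m$ is any nonempty compact set. Vector inequalities are coordinatewise, and $u$ *dominates* $r$ if $u\le r$ and $u\ne r$. The Pareto front $PF$ consists of the non-dominated points of $Z$.

We write $\|\cdot\|$ for the maximum norm, $B(z,\rho)$ for its balls, $\chi$ for indicator functions, $\mathbf 1$ for all-ones vectors, and $\mathbf 1_J=\sum_{j\in J}e_j$. The space $\mathbb R^0$ has measure one. Put
$$
U=Z+\mathbb R_+^m,\qquad D(r)=\{u\in U:u\le r\},\qquad \mathcal H(r)=\mu(D(r)).
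$$
Thus $\mathcal H(r)$ is the hypervolume $\mathcal H(PF,r)$ studied in [1].

**Definition 1.** The *depth* of $u\in\mathbb R^m$ is
$$d(u)=\max_{z\in Z}\min_j(u_j-z_j)=\max\{t:u-t\mathbf 1\in U\}.$$

Up to sign, this is a standard scalarization [11]. It is 1-Lipschitz and nondecreasing, and $d(u+t\mathbf 1)=d(u)+t$. Moreover, $U=\{d\ge0\}$ and $\Sigma:=\partial U=\{d=0\}$. The weak Pareto front is $\Sigma\cap Z$.

Let $\pi(u)=u-d(u)\mathbf 1\in\Sigma$, and let $\Phi(t,y)=\pi(y,0)+t\mathbf 1$ for $(t,y)\in\mathbb R\times\mathbb R^{m-1}$. The map $\Phi$ is a Lipschitz shear followed by a unimodular linear map, so it is bi-Lipschitz and preserves volume. If $\sigma$ is the image of Lebesgue measure under $\Phi(0,\cdot)$, then
$$
\int_{\mathbb R^m}g\,d\mu=\int_\Sigma\int_{\mathbb R}g(z+t\mathbf 1)\,dt\,d\sigma(z)\qquad(g\ge0).\tag{2}
$$
The measure $\sigma$ has the same null sets as surface area, and "almost every" (a.e.) on $\Sigma$ refers to it. By (2), $E\subset\Sigma$ is null exactly when $E+\mathbb R\mathbf 1$ is Lebesgue null. Rademacher's theorem therefore gives, at a.e. $z\in\Sigma$, a gradient $n=\nabla d(z)$ with $n\ge0$ and $\sum_jn_j=1$.

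### B. Weak Pareto Boundary

**Definition 2.** Objective $j$ is *free* at $z\in\Sigma$ if $z-te_j\in U$ for some $t>0$. For $I\subseteq[m]$, put $J=[m]\setminus I$ and $\nu=|I|$. The Borel set $W_I$ consists of the $z\in\Sigma$ whose free objectives are exactly those in $J$.

For $1\le\nu<m$, the set $W_I\cap Z$ is the $WPB_{\nu,i}$ described in [1], with $I=I_{\nu,i}$. Also, $W_{[m]}=PF$. For $z\in W_I$, the definition gives
$$
D(z)=\{z_I\}\times F(z)\subset\Sigma,\qquad F(z):=\{y\le z_J:(z_I,y)\in U\}.\tag{3}
$$
We call the compact set $F(z)\subset\mathbb R^J$ the *fiber* below $z$.

## III. Quantification of Dominance Resistance

Let $X$ be a random vector in $Z$, and let $P(r)$ be the probability that $X$ dominates $r$. Then $DDR(r)=1/P(r)$. Write $s_+^\beta=s^\beta$ for $s>0$, and $s_+^\beta=0$ otherwise.

**Definition 3.** A density is *admissible* if it has the form $\varphi=w\,d_+^\beta$, where $\beta>-1$ and $w\ge0$ is a bounded Borel function with a *trace* $\bar w(z)$ at a.e. $z\in\Sigma$:
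$$
\lim_{\rho\downarrow0}\rho^{-m}\int_{U\cap B(z,\rho)}|w-\bar w(z)|\,d\mu=0.
$$

Traces exist if $w$ is continuous on $U$. They also exist a.e. if $w$ has bounded variation, by the trace theorem for Lipschitz boundaries [12, Sec. 5.3]. Hence uniform sampling on any $Z$ of finite perimeter is admissible, with or without holes. The exponent $\beta$ describes a bias toward or away from the boundary.

Theorem 1 below uses neither the normalization nor the support of $\varphi$. It therefore also applies to $w\equiv1$, $\beta=0$, for which $\int_{D(r)}\varphi\,d\mu=\mathcal H(r)$.

### A. Case Studies

We first illustrate (1) on the examples of [1], where $U=\{u:\sum_j(1-u_j)_+^p\le1\}$. Take $z\in W_I$ with $z_i<1$ for $i\in I$ and $z_j=1.3$ for $j\in J$, and let $v$ be the Euclidean unit normal. Then $F(z)=[1,1.3]^J$, and (1) becomes
$$
\mathcal H(z+\Delta v)\sim\frac{0.3^{\,m-\nu}}{\nu!\prod_{i\in I}v_i}\,\Delta^\nu .
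$$
For $p=1$, we have $v_i=\nu^{-1/2}$ on $I$, which gives Table II. For $p\ne1$, the product $\prod_{i\in I}v_i$ is largest when its factors are equal. This explains the high resistance observed in [1] at the middle of a curved WPB.

**Table II. Leading coefficients for $p=1$.**

| $(m,\nu)$ | (3,1) | (3,2) | (4,1) | (4,2) | (4,3) | (5,1) | (5,2) | (5,3) | (5,4) |
|---|---|---|---|---|---|---|---|---|---|
| Eq. (1) | .0900 | .300 | .0270 | .0900 | .260 | .0081 | .0270 | .0779 | .200 |
| Fit in [1] | .0872 | .295 | .0255 | .0872 | .256 | .0073 | .0254 | .0758 | .200 |

### B. General Analysis

#### 1) Structure of the boundary

Two difficulties arise. Objectives that are free one at a time need not be jointly improvable. Also, $P$ depends on the boundary along the whole fiber, which may be a null subset of $\Sigma$. We show that both difficulties affect only a null set of points.

**Definition 4.** A point $z\in W_I$ is *regular* if:

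- (R1) $z-\tau\mathbf 1_J\in U$ for some $\tau>0$;
- (R2) $d$ is differentiable at $z$;
- (R3) for a.e. $y\in F(z)$, $d$ is differentiable and $w$ has a trace at $(z_I,y)$.

A point satisfying (R2) is *nondegenerate* if $n_i>0$ for all $i\in I$, and *degenerate* otherwise.

**Lemma 1.** Let $g:\mathbb R^k\to\mathbb R$ be continuous and nondecreasing. For a.e. $y$, the following holds: if $g(y-\tau e_j)=g(y)$ for some $\tau>0$ and all $j$, then $g$ is constant near $y$.

*Proof.* By monotonicity, it suffices to consider rational $\tau$. Let $E$ be the closed set on which these $k$ equalities hold. By Lebesgue's density theorem, we may assume that $y$ is a density point of $E$.

For $\eta<\tau/2$, choose $a$ and $b$ independently and uniformly in $y+(0,\eta)^k$ and $y-(0,\eta)^k$. Put
$$c^l=(b_1,\dots,b_l,a_{l+1},\dots,a_k),\qquad 0\le l\le k.$$
Each $c^l$ is uniform in a cube of side $\eta$ with vertex $y$. For small $\eta$, all of them therefore lie in $E$ with positive probability. Fix such an outcome.

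The point $c^l$ lies on the segment from $c^{l-1}-\tau e_l$ to $c^{l-1}$, on which $g$ is constant. Hence $g(a)=g(b)$. By monotonicity, $g$ is constant on the box $[b,a]$, which is a neighborhood of $y$. ∎

**Proposition 1.** Almost every $z\in W_I$ is regular. At a regular point, $\mu(F(z))>0$, $n_J=0$, and for a.e. $y\in F(z)$,
$$
\lim_{\Delta\downarrow0}\Delta^{-1}d(z_I+\Delta\xi,y)=n_I\cdot\xi\qquad(\xi\in\mathbb R^I).\tag{4}
$$

*Proof.* Let $E_1$ be the Borel set of points of $W_I$ that violate (R1). Lemma 1, applied to $d(x,\cdot)$, shows that the section of $E_1+\mathbb R\mathbf 1$ at each $x\in\mathbb R^I$ is null. Thus $E_1$ is null by Fubini's theorem.

Let $E_2\subset\Sigma$ be a null Borel set outside which the gradient and the trace exist. Let $E_3$ be the set of $x\in\mathbb R^I$ at which the section of $E_2+\mathbb R\mathbf 1$ has positive measure. Then $E_3$ is null and invariant under $x\mapsto x+t\mathbf 1$. So $E_3\times\mathbb R^J$ is null and invariant under diagonal translation, and it meets $\Sigma$ in a $\sigma$-null set. Outside this set and $E_2$, conditions (R2) and (R3) hold.

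Now let $z$ be regular. By (R1), $F(z)$ contains a cube. For $j\in J$, the depth vanishes on a segment from $z$ in direction $-e_j$, so $n_j=0$. For $y$ as in (R3), the function $x\mapsto d(x,z_J)-d(x,y)$ is nonnegative, vanishes at $z_I$, and is differentiable there. Its gradient is therefore zero, which gives (4). ∎

In particular, $\sum_{i\in I}n_i=1$ at regular points, so $W_\emptyset$ is null. From now on, $I\neq\emptyset$.

#### 2) Setup

The next lemma converts averages over balls into averages along a fiber.

**Lemma 2.** Let $\Psi:\mathbb R^{m-k}\times\mathbb R^k\to\mathbb R^m$ be a volume-preserving Lipschitz bijection. Let $Q\subset\mathbb R^{m-k}$ and $Y\subset\mathbb R^k$ be bounded Borel sets. Suppose that, for a.e. $y\in Y$, the point $\Psi(0,y)$ lies in $\Sigma$ and $w$ has trace $b(y)$ there. Then
$$
\int_Y\int_Q\big(|w-b(y)|\,\chi_U\big)\big(\Psi(\Delta\xi,y)\big)\,d\xi\,dy\longrightarrow0\qquad(\Delta\downarrow0).
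$$

*Proof.* Extend $b$ by zero, and substitute $y+\Delta\eta$ for $y$, where $\eta\in[0,1]^k$. Translations of $b$ and $\chi_Y$ are continuous in $L^1$, and $w$ is bounded. Hence the integral equals
$$
\int_Y\int_Q\big(|w-b(y)|\,\chi_U\big)\big(\Psi(\Delta\xi,y+\Delta\eta)\big)\,d\xi\,dy+o(1),
$$
uniformly in $\eta$. Average over $\eta$. For fixed $y$, the integral over $(\xi,\eta)$ is at most
$$\Delta^{-m}\int_{U\cap B(\Psi(0,y),C\Delta)}|w-b(y)|\,d\mu$$
for a constant $C$. This is uniformly bounded and tends to zero for a.e. $y$. Dominated convergence completes the proof. ∎

We now magnify the coordinates in $I$ and leave those in $J$ unchanged.

**Proposition 2.** Let $z\in W_I$ be regular and let $R>0$. As $\Delta\downarrow0$, the functions
$$
q_\Delta(\xi,y)=\Delta^{-\beta}\varphi(z_I+\Delta\xi,y)\,\chi\{y\le z_J+R\Delta\mathbf 1\}
$$
converge in $L^1([-R,R]^I\times\mathbb R^J)$ to
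$$q(\xi,y)=\chi_{F(z)}(y)\,\bar w(z_I,y)\,(n_I\cdot\xi)_+^\beta .$$

*Proof.* Since $U$ is bounded below, the $q_\Delta$ with $\Delta\le1$ are supported in one bounded box $G$. Put $d_\Delta(\xi,y)=\Delta^{-1}d(z_I+\Delta\xi,y)$.

If $y\notin F(z)$, then $y\not\le z_J$ or $d(z_I,y)<0$. In either case, $q_\Delta(\xi,y)=0$ for small $\Delta$. For a.e. $(\xi,y)$ with $y\in F(z)$, we have $n_I\cdot\xi\ne0$, so (4) gives $(d_\Delta)_+^\beta\to(n_I\cdot\xi)_+^\beta$. Together with Lemma 2 for $\Psi(x,y)=(z_I+x,y)$, this shows that $q_\Delta\to q$ in measure.

By Vitali's theorem, it remains to prove uniform integrability. We have $d_\Delta\le R$ wherever $q_\Delta\ne0$, which settles the case $\beta\ge0$. For $\beta<0$, monotonicity and $\Delta\le1$ give
$$d_\Delta(\xi+t\mathbf 1,y+t\mathbf 1)\ge d_\Delta(\xi,y)+t\qquad(t\ge0).$$
Integrating along diagonal lines yields $\mu(G\cap\{0<d_\Delta\le s\})\le Cs$, with $C$ independent of $\Delta$ and $s$. Thus the $q_\Delta$ are bounded in $L^a(G)$ for $1<a<1/|\beta|$. ∎

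#### 3) Analysis

For a regular point $z$, define
$$
S(z)=\int_{F(z)}\bar w(z_I,y)\,dy,\qquad K(z)=\frac{\Gamma(\beta+1)}{\Gamma(\nu+\beta+1)\prod_{i\in I}n_i}\in(0,\infty].
$$

**Theorem 1.** Let $Z$ be compact and $\varphi$ admissible. Let $z\in W_I$ be regular, as almost every point of $W_I$ is, and let $v\in\mathbb R^m$ satisfy $n\cdot v>0$. If $z$ is nondegenerate, then
$$
\lim_{\Delta\downarrow0}\frac{P(z+\Delta v)}{\Delta^{\nu+\beta}}=K(z)\,S(z)\,(n\cdot v)^{\nu+\beta}.\tag{5}
$$
If $z$ is degenerate and $S(z)>0$, the limit is $+\infty$. In particular, (1) holds, and $\mathcal H(z+\Delta v)=\Theta(\Delta^\nu)$ if and only if $z$ is nondegenerate.

*Proof.* Suppose that $z$ is nondegenerate. Given $R_0>0$, take any $R>R_0/\min_{i\in I}n_i$. We claim that, for small $\Delta$,
$$
D(z+R_0\Delta\mathbf 1)\subset\{u:\|u_I-z_I\|\le R\Delta\}.\tag{6}
$$
The upper bounds on $u_I$ follow from $R>R_0$. If $u\le z+R_0\Delta\mathbf 1$ and $u_i<z_i-R\Delta$ for some $i\in I$, then
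$$d(u)\le d\big(z+\Delta(R_0\mathbf 1-Re_i)\big)=\Delta(R_0-Rn_i)+o(\Delta)<0.$$
So $u\notin U$, which proves (6).

With $R_0=\|v\|$, it follows that
$$
\frac{P(z+\Delta v)}{\Delta^{\nu+\beta}}=\int_{[-R,R]^I\times\mathbb R^J}q_\Delta\;\chi\{\xi\le v_I,\ y\le z_J+\Delta v_J\}\,d\xi\,dy.\tag{7}
$$
The indicator converges a.e. to $\chi\{\xi\le v_I,\ y\le z_J\}$. By Proposition 2, the right side tends to
$$
S(z)\int_{\xi\in[-R,R]^I,\ \xi\le v_I}(n_I\cdot\xi)_+^\beta\,d\xi.\tag{8}
$$
Take $R$ so large that the cube contains the simplex $\{\xi\le v_I,\ n_I\cdot\xi\ge0\}$. Substituting $\eta_i=n_i(v_i-\xi_i)$ and $s=\sum_i\eta_i$, the integral in (8) becomes
$$
\frac1{\prod_{i\in I}n_i}\int_0^{n\cdot v}(n\cdot v-s)^\beta\frac{s^{\nu-1}}{(\nu-1)!}\,ds=K(z)(n\cdot v)^{\nu+\beta}.
$$

If instead $n_i=0$ for some $i\in I$, then (7) holds with "$\ge$" for every $R\ge\|v\|$. The integrand in (8) is positive near $v_I$ and does not depend on $\xi_i$. So (8) tends to infinity with $R$ when $S(z)>0$.

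Finally, $w\equiv1$ and $\beta=0$ give $S(z)=\mu(F(z))>0$, and hence (1). ∎

Degeneracy is negligible in the usual problem classes.

**Corollary 1.** Suppose that $U$ is convex, or that $Z$ is definable in an o-minimal expansion of the real field. Then the limit (1) is finite and positive at a.e. point of every $W_I$.

The first case includes convex objectives on a convex domain. The second includes semialgebraic problems and objectives that are real-analytic near a compact box [13].

*Proof.* Let $z$ be degenerate, with $n_i=0$ and $i\in I$, and let $u\in z+\mathbb R\mathbf 1$. On the line through $u$ parallel to $e_i$, the depth has derivative zero at $u$ but is not constant on any interval ending at $u$.

If $U$ is convex, then $d$ is concave and nondecreasing, so each such line contains at most one point of this kind. If $Z$ is definable, so is $d$. The zeros of its derivative along a line then form finitely many points and intervals, and only isolated points and endpoints qualify. In both cases, Fubini's theorem and (2) show that the degenerate points form a null set. ∎

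A common remedy for DRSs is cone dominance [2], [14]. Let $P_\delta(r)$ be the probability that
$$X_i-r_i+\delta\sum_{k\ne i}(X_k-r_k)\le0\quad\text{for all }i.$$

**Corollary 2.** Let $X$ have an admissible density, and let $z\in W_I$ be regular and nondegenerate. For all $v\in\mathbb R^m$ and $\lambda\ge0$,
$$
\lim_{\Delta\downarrow0}\frac{P_{\lambda\Delta}(z+\Delta v)}{\Delta^{\nu+\beta}}=K(z)\int_{F(z)}\bar w(z_I,y)\big(n\cdot v+\lambda\|z_J-y\|_1\big)_+^{\nu+\beta}dy .
$$

*Proof.* Since $Z$ is bounded, the event in question implies $X\le z+R_0\Delta\mathbf 1$ for a fixed $R_0$. So (6) applies, and (7) holds with the indicator of this event. In the variables $(\xi,y)$, its constraints read
$$\xi_i\le v_i+\lambda\sum_{j\in J}(z_j-y_j)+O(\Delta)\ \ (i\in I),\qquad y_j\le z_j+O(\Delta)\ \ (j\in J).$$
The indicator converges a.e. to the one without error terms. Apply Proposition 2, and evaluate the simplex integral with $v_I+\lambda\|z_J-y\|_1\mathbf 1$ in place of $v_I$. ∎

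Take $v=0$, $\nu<m$, and $S(z)>0$. Then cone dominance gives the point $z$ on the WPB a finite DDR, of exact order $\delta^{-\nu-\beta}$.

A bias toward the boundary also lowers the DDR. The next result limits what any fixed distribution can gain.

**Theorem 2.** Let $X$ have an arbitrary distribution on $Z$. At a.e. nondegenerate $z\in W_I$, and for every $v$,
$$P(z+\Delta v)=O(\Delta^{\nu-1}).$$
If $\Pr(X\in\Sigma)=0$, the bound improves to $o(\Delta^{\nu-1})$.

*Proof.* For $\nu=1$, the first claim is trivial. The second holds because $D(z+\Delta\|v\|\mathbf 1)$ decreases to $D(z)\subset\Sigma$.

For $\nu\ge2$, fix $i_0\in I$ and put $\Lambda(u)=(u_i-u_{i_0})_{i\in I\setminus\{i_0\}}$. Consider the finite measures
$$\omega_k(E)=\Pr\big(\Lambda(X)\in E,\ d(X)\le1/k\big)$$
on $\mathbb R^{\nu-1}$. By Lebesgue's differentiation theorem, for a.e. $a$ and all $k$, the ratio $\omega_k(B(a,\rho))/(2\rho)^{\nu-1}$ has a finite limit $g_k(a)$. Moreover, $\int g_k\le\Pr(d(X)\le1/k)$.

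The preimage under $\Lambda$ of a null set is null and diagonally invariant, so it meets $\Sigma$ in a $\sigma$-null set. Since $d\le\Delta\|v\|$ on $D(z+\Delta v)$, inclusion (6) gives, for a.e. nondegenerate $z$,
$$\limsup_{\Delta\downarrow0}\Delta^{1-\nu}P(z+\Delta v)\le(4R)^{\nu-1}\inf_kg_k(\Lambda(z))<\infty.$$
If $\Pr(X\in\Sigma)=0$, then $\int g_k\to0$, so $\inf_kg_k=0$ a.e. ∎

The exponent $\nu-1$ cannot be increased, because $\beta$ in (5) may be arbitrarily close to $-1$.

### C. Analysis at Individual Points

We now treat all points, including corners and edges. The relevant condition concerns trade-offs among the objectives in $I$ alone.

**Definition 5.** A point $z\in W_I$ is *$I$-proper* if there is $M\ge0$ such that
$$z_i-u_i\le M\max_{k\in I}(u_k-z_k)_+$$
for all $i\in I$ and all $u\in U$ with $u_J\le z_J$.

For $I=[m]$, this is proper Pareto optimality [4]. For $\nu=1$, it always holds.

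**Theorem 3.** Let $z\in W_I$ be arbitrary, let $v_I>0$ and $v_J=0$, and put $h(\Delta)=\Delta^{-\nu}\mathcal H(z+\Delta v)$.

(a) Always $h(\Delta)\ge\mu(F(z))\prod_{i\in I}v_i$. If $z$ is $I$-proper, then
$$\limsup_{\Delta\downarrow0}h(\Delta)\le\mu(F(z))\prod_{i\in I}(v_i+M\|v\|).$$

(b) If $\limsup_{\Delta\downarrow0}h(\Delta)<\infty$, then $(z_I,y)$ is $I$-proper for every $y$ in the interior of $F(z)$.

(c) Let $U$ be convex, and put $T=\{t(u_I-z_I):t>0,\ u\in U\}\cap\{\xi\le v_I\}$. Then
$$h(\Delta)\to\mu(F(z))\,\mu(T)\in(0,\infty],$$
and the limit is finite if and only if $z$ is $I$-proper.

*Proof.* (a) The lower bound follows from $[z_I,z_I+\Delta v_I]\times F(z)\subset D(z+\Delta v)$. Let $Y_\Delta$ be the projection of $D(z+\Delta v)$ to $\mathbb R^J$. By compactness and (3), $Y_\Delta$ decreases to $F(z)$. If $z$ is $I$-proper, every $u\in D(z+\Delta v)$ satisfies $-M\|v\|\Delta\le u_i-z_i\le v_i\Delta$ for $i\in I$. This gives the upper bound.

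(b) An interior point $y$ satisfies $y<z_J$ and $(z_I,y)\in W_I$. Suppose that $(z_I,y)$ is not $I$-proper. For each $k\ge1$, there are then $u^k\in U$ and $i_k\in I$ with
$$u^k_J\le y,\qquad z_{i_k}-u^k_{i_k}>ks_k,\qquad s_k:=\max_{l\in I}(u^k_l-z_l)_+ .$$
Here $s_k>0$ by (3), and $s_k\to0$ because $U$ is bounded below.

Put $\Delta_k=2s_k/\min_{i\in I}v_i$. The box $[u^k,z+\Delta_kv]$ lies in $U$. Its sides in $I$ have length at least $s_k$, and one of them has length at least $ks_k$. Its sides in $J$ have length at least $z_j-y_j$. Hence $h(\Delta_k)\to\infty$, a contradiction.

(c) The convex set $F(z)$ contains $z_J$ and a segment from $z_J$ in each direction $-e_j$, $j\in J$. So it has nonempty interior. The inclusion $D(z+\Delta v)\subset(z_I+\Delta T)\times Y_\Delta$ gives $\limsup h\le\mu(F(z))\mu(T)$.

Conversely, let $\xi=t(u_I-z_I)\in T$, and let $y$ be interior to $F(z)$. For small $\Delta$, the point $y'=(y-t\Delta u_J)/(1-t\Delta)$ lies in $F(z)$. Therefore
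$$(z_I+\Delta\xi,y)=t\Delta\,u+(1-t\Delta)(z_I,y')\in D(z+\Delta v).$$
Fatou's lemma gives the matching lower bound.

If $z$ is $I$-proper, the limit is finite by (a). If the limit is finite, the convex set $T\supset[0,v_I]$ has finite volume and nonempty interior, so it is bounded. For $u\in U$ and any $s>\max_{k\in I}(u_k-z_k)_+$, the vector $(u_I-z_I)\min_{i\in I}v_i/s$ lies in $T$. Its boundedness gives $I$-properness. ∎

Call $z\in W_I$ *inner* if $z\pm\tau\mathbf 1_J\in W_I$ for all small $\tau>0$. Such a point has $\mu(F(z))>0$, and $z_J$ is interior to the fiber of the inner point $z+\tau\mathbf 1_J$. Parts (a) and (b) thus give an exact criterion for every compact $Z$: *the rate $\Theta(\Delta^\nu)$ holds at all inner points of $W_I$ if and only if all of them are $I$-proper.*

## IV. Test Problems with Prescribed Resistance

The argument in [1] treats the possible improvements in the objectives of $I$ as first-order quantities. Proper Pareto optimality does not ensure this, since the trade-off that it provides may involve an objective in $J$.

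Call $Z$ *standard* if it has positive volume, $D(r)\subset Z$ for all $r\in Z$, and every Pareto-optimal point is proper with $M=m-1$. With uniform sampling, a standard region satisfies all three assumptions of [1].

Let $C$ be any nonempty compact subset of a hyperplane $\sum_ju_j=\text{const}$, and let $b$ exceed all its coordinates. Then
$$
Z=(C+\mathbb R_+^m)\cap\{u\le b\mathbf 1\}\tag{9}
$$
is standard, with $PF=C$. Indeed, $z_i-u_i\le\sum_{k\ne i}(u_k-z_k)$ for all $z\in C$ and $u\in U$.

**Theorem 4.** Let $2\le\nu<m$ and $I=[\nu]$. For every $\alpha\in[1,\nu]$, there is a standard $Z$ such that
$$\mathcal H(z+\Delta\mathbf 1_I)=\Delta^{\alpha+o(1)}$$
on a subset of $W_I\cap Z$ of positive area. No compact $Z$ has this property for an $\alpha\notin[1,\nu]$.

*Proof.* The set $D(z)$ is null, and $D(z+\Delta\mathbf 1_I)\setminus D(z)$ lies in $\nu$ bounded slabs of thickness $\Delta$. Thus $\mathcal H(z+\Delta\mathbf 1_I)=O(\Delta)$ always. Together with (1), this proves the last assertion.

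*Construction.* Let $g:\mathbb R\to\mathbb R$ be strictly increasing and right-continuous, with $g(0)=0$. Put $L=g(\nu)+2$, and define the compact sets
$$
V=\{x\in[-L,L]^\nu:x_1+g(x_2+\dots+x_\nu)\ge0\},\qquad
C=\Big\{\Big(x,-\tfrac{\sum_ix_i}{m-\nu}\mathbf 1\Big):x\in V\Big\}.
$$
Use (9) with $b=\nu L+3$. Writing $V^+=V+\mathbb R^\nu_+$, we have
$$V^+\times[\nu L,\infty)^J\subset U\subset V^+\times[-\nu L,\infty)^J.$$

Take $x'\in(0,1)^{\nu-1}$ with coordinate sum $s$, and take $y\in(\nu L+1,\nu L+2)^J$. The point $x=(-g(s),x')$ is minimal in $V^+$, so $z=(x,y)\in W_I\cap Z$. Moreover,
$$\mathcal H(z+\Delta\mathbf 1_I)=\Theta(\mu(V_\Delta)),\qquad V_\Delta=\{\xi\in V:\xi\le x+\Delta\mathbf 1\}.$$
If $s$ ranges over a subset of $(0,1)$ of positive measure, these points $z$ have positive area, as their projection along $e_1$ shows.

Suppose that $|g(s+t)-g(s)|=o(|t|^c)$ for some $c\ge1$. For small $\Delta$, the set $V_\Delta$ then contains $[x_1+\Delta/2,x_1+\Delta]\times[x'-\Delta^{1/c}\mathbf 1,x']$. Hence
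$$
\mu(V_\Delta)\ge\tfrac12\Delta^{1+(\nu-1)/c}.\tag{10}
$$

*Case $\alpha=\nu$.* Take $g(s)=s$. Then $V_\Delta$ is a simplex of volume $(\nu\Delta)^\nu/\nu!$.

*Case $\alpha=1$.* Take a smooth $g$ such that $g'\ge0$ vanishes exactly on a Cantor set of positive measure in $(0,1)$. This set has no isolated points, so all derivatives of $g$ vanish on it. For $s$ in the set, (10) holds for every $c$, and the upper bound $O(\Delta)$ completes this case.

*Case $1<\alpha<\nu$.* Put $a=(\nu-1)/(\alpha-1)>1$, and take the following variant of Lévy's jump function (see [15]):
$$g(s)=\sum_{l\ge1}2^{-al}\lfloor2^ls\rfloor .$$
By the Borel–Cantelli lemma, for a.e. $s$ there is $c_s>0$ with $\operatorname{dist}(2^ls,\mathbb Z)\ge c_s/l^2$ for all $l$. Fix such an $s$.

For small $t\ne0$, let $l_0$ be the least $l$ with $2^l|t|\ge c_s/l^2$. Then $2^{-l_0}=O(|t|\log^2|t|)$. The terms with $l<l_0$ agree at $s$ and $s+t$, so
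$$|g(s+t)-g(s)|\le\sum_{l\ge l_0}2^{-al}(2^l|t|+1)\le|t|^{a-o(1)}.$$
Thus (10) holds for every $c\in[1,a)$, and $\mu(V_\Delta)\ge\Delta^{\alpha+o(1)}$.

For the upper bound, choose $l$ with $\Delta^{1/a}<2^{-l}\le2\Delta^{1/a}$. The $l$-th term gives $g(s)-g(s-2\Delta^{1/a})>\Delta$. Every $\xi\in V_\Delta$ has $g(\xi_2+\dots+\xi_\nu)\ge g(s)-\Delta$, and therefore $\xi_2+\dots+\xi_\nu>s-2\Delta^{1/a}$. So $(\xi_2,\dots,\xi_\nu)$ lies in a simplex of side $O(\Delta^{1/a})$. Also,
$$-g(s+(\nu-1)\Delta)\le\xi_1\le-g(s)+\Delta,$$
which is an interval of length $O(\Delta)$. Hence $\mu(V_\Delta)=O(\Delta^{1+(\nu-1)/a})=O(\Delta^\alpha)$. ∎

The exceptional null set in Theorem 1 is also unavoidable.

**Example 1.** Let $m\ge3$. In (9), take $b=2$, and let $C$ consist of the two segments
$$(t,-t,-1,0,\dots,0)\quad\text{and}\quad(t,-1,-t,0,\dots,0),\qquad0\le t\le1.$$
The point $z=(0,0,0,1,\dots,1)$ has category $\nu=1$. Objectives 2 and 3 are each free at $z$, but they cannot be improved together. Consequently,
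$$\mathcal H(z+\Delta e_1)=\int_0^\Delta\big(1-(1-t)^2\big)\,dt=\Delta^2-\Delta^3/3\qquad(\Delta\le1).$$

By Theorem 3(a), Theorem 4, and Example 1, the assumptions of [1] guarantee the rate $\Theta(\Delta^\nu)$ at every point exactly when $m=2$.

## V. Population Studies

The experiments in [1] count the DRSs near each category of WPB. We determine the analogous count for a random population. Let $X_1,\dots,X_N$ be independent with an admissible density on $Z$. For $A\subset W_I$, let $\gamma_N(A)$ be the number of $X_k$ that satisfy $\pi(X_k)\in A$ and are not dominated within the sample.

We start from the usual integral for the mean, as in [8]. Replacing smoothness by an a.e. limit and a uniform bound follows Schütt's approach to random polytopes [10].

**Theorem 5.** Let $A\subset W_I$ be a bounded Borel set. Suppose that there are $\tau,c>0$ such that, for all $z\in A$, we have $z-\tau\mathbf 1_J\in U$ and $w\ge c$ on $[z-\tau\mathbf 1_J,z+\tau\mathbf 1]$. Put
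$$
\theta=\frac{1+\beta}{\nu+\beta},\qquad
\kappa=\frac{\Gamma(\theta)}{\nu+\beta}\int_A\bar w(z)\big(K(z)S(z)\big)^{-\theta}d\sigma(z),
$$
where degenerate points contribute zero. Then $\kappa<\infty$ and $N^{\theta-1}\mathbb E\gamma_N(A)\to\kappa$. If $\nu\ge2$, then also
$$N^{-(\nu-1)/(\nu+\beta)}\,\gamma_N(A)\longrightarrow\kappa\quad\text{in }L^2 .$$

*Proof.* The hypothesis gives $S(z)\ge c\tau^{m-\nu}$ at regular points of $A$. For $z\in A$ and $0<t\le\tau$, consider the box
$$\big[z_I+\tfrac t2\mathbf 1,\,z_I+t\mathbf 1\big]\times\big[z_J-\tfrac\tau2\mathbf 1,\,z_J\big]\subset D(z+t\mathbf 1).$$
On this box, $w\ge c$ and $t/2\le d\le t$. Using monotonicity for $t>\tau$, we obtain $c_1>0$ with
$$
P(z+t\mathbf 1)\ge c_1t^{\nu+\beta}\qquad\big(z\in A,\ 0<t\le\max_Zd\big).\tag{11}
$$
For larger $t$, the density vanishes at $z+t\mathbf 1$.

Put $\Delta=N^{-1/(\nu+\beta)}$. Conditioning on one sample and using (2) gives
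$$
N^{\theta-1}\mathbb E\gamma_N=\int_A\int_0^\infty w(z+\Delta s\mathbf 1)\,s^\beta\big(1-P(z+\Delta s\mathbf 1)\big)^{N-1}ds\,d\sigma(z).
$$
By Lemma 2 with $\Psi=\Phi$, the first factor converges to $\bar w(z)$ locally in measure. By Theorem 1, the last factor converges a.e. to $\exp(-K(z)S(z)s^{\nu+\beta})$. By (11), the integrand is at most $(\sup w)\,s^\beta\exp(-c_1s^{\nu+\beta}/2)$ for $N\ge2$. Dominated convergence and integration over $s$ give the finite limit $\kappa$.

Now let $\nu\ge2$, and write $u=z+\Delta s\mathbf 1$ and $u'=z'+\Delta s'\mathbf 1$. Conditioning on two samples gives
$$
N^{2\theta-2}\,\mathbb E[\gamma_N(\gamma_N-1)]\le\int_{(A\times(0,\infty))^2}w(u)w(u')(ss')^\beta\big(1-\Pr(X\in D(u)\cup D(u'))\big)^{N-2}.
$$
The probability of the union is at least $(P(u)+P(u'))/2$, so (11) again provides an integrable bound.

For fixed $z$, the set $\{z'\in\Sigma:z'_I=z_I\}+\mathbb R\mathbf 1$ lies in an affine subspace of dimension $m-\nu+1<m$. Hence $z_I\ne z'_I$ for a.e. pair. For such a pair, $D(z)$ and $D(z')$ are disjoint by (3). The compact sets $D(u)$ and $D(u')$ decrease to them, so they too are disjoint for large $N$. The probability of the union is then $P(u)+P(u')$, and the integral tends to $\kappa^2$.

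Since $\theta<1$, we also have $N^{2\theta-2}\mathbb E\gamma_N\to0$. Therefore $\limsup\mathbb E[(N^{\theta-1}\gamma_N)^2]\le\kappa^2$. Together with convergence of the mean, this proves convergence in $L^2$. ∎

For example, let sampling be uniform on $Z=D(b\mathbf 1)$, with an arbitrary Pareto front whose nadir vector is $z^{nad}$. The hypothesis holds for
$$A=\{z\in W_I:\ z_J\ge z_J^{nad}+\tau\mathbf 1,\ z\le(b-\tau)\mathbf 1\}.$$
The count then has order $N^{1-1/\nu}$ exactly when the nondegenerate part of $A$ has positive area. This agrees with the tendency reported in [1] for higher categories to retain more DRSs. For $\nu=m$ and $\beta=0$, the constant $\kappa$ is that of [8, Theorem 1], obtained here without smoothness of the front or a lower bound on its normal.

## VI. Conclusion

This paper replaces the order estimate $\Theta(\Delta^\nu)$ by an exact limit that holds almost everywhere for every compact objective region. Its coefficient depends only on the normal, the direction of approach, and the sampling weight of the fiber. The rate is governed by trade-offs among the $\nu$ objectives that are not free, and proper Pareto optimality alone permits every exponent from $1$ to $\nu$. The same analysis quantifies the effects of biased sampling and cone dominance, and gives the number of DRSs in a random population.

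As in [1], the sampling distribution is fixed. Extending the results to the adaptive distributions of a running MOEA, and determining the fluctuations in Theorem 5, remain open.
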